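\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\arsinh}{\operatorname{arsinh}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}

\title{Serial Statistics, Hidden Feedback, and Recovery from Stress in Automated Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aldridge showed that a herding market and an arbitrage market can share their one-period return law and turnover while their mean stress durations differ by a factor $\Lambda$, which grows without bound with the feedback-to-noise ratio. The proposed remedy is to monitor serial statistics. We determine how much such statistics can see when the balance between the two populations may vary. For every $k$, there are two markets with the same turnover and the same joint return law at \emph{any} $k$ dates, in which the expected remaining length of a $k$-period-old stress episode differs by the full factor $\Lambda$. The case $k=1$ is Aldridge's separation, and neither the factor nor the age can be improved. For recovery from an arbitrary stressed period, the largest factor compatible with equal $k$-date laws is $\coth^2\big(\Theta(k/\sqrt\Lambda)\big)$, uniformly in $k\ge1$ and $\Lambda\ge2$. Statistics of order $\Theta(\sqrt\Lambda\log(2/\delta))$ are therefore necessary and sufficient to determine recovery time within a factor $1+\delta$. Rolling windows need length $\Theta(\Lambda\log(2/\delta))$.
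\end{abstract}

\section{Introduction}\label{sec:intro}

When trading agents react to prices that their own orders move, a loss can sustain itself. A supervisor of an automated market would like to know how long such stress will last, and would like to read the answer from a fixed list of return statistics. Aldridge~\cite{aldridge} proved that one-period statistics do not suffice: trend-following and contrarian flow of the same size produce the same return distribution and very different stress durations. In that model a two-period statistic, such as the lag-one autocorrelation, settles the matter.

The remedy relies on the mix of traders being constant. If the mix changes over time, or responds to more than the last price move, it is unclear whether two periods are enough, or whether any fixed number is. We show that no fixed number is, and we find the rate at which the blind spot closes as the order of the statistics grows.

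\subsection{Our results}\label{sec:results}

Returns follow $r_t=\beta_t\sgn(r_{t-1})+\eta_t$ with $|\beta_t|\le\beta$, where the news $\eta_t$ has distribution function $G(\cdot/s)$. A period is stressed if $r_t<-c$. The main theorem of~\cite{aldridge} (Theorem~4.2 there) compares $\beta_t\equiv\beta$ with $\beta_t\equiv-\beta$ and finds mean episode lengths in the ratio
\[
\Lambda=G\big(\tfrac{c+\beta}{s}\big)\big/G\big(\tfrac{c-\beta}{s}\big).
\]
Mean episode length is always a function of the two-period law, so an extension to higher orders must be stated differently. We use the \emph{recovery time} $R_j$, the expected time until stress ends given that the last $j$ periods were stressed. In the markets of~\cite{aldridge}, every $R_j$ equals the mean episode length.

\paragraph{No fixed order can see feedback (Section~\ref{sec:blind}).} For every $k$ we give two deterministic trading rules with memory $k$ whose returns have the same joint law at any $k$ dates. Their entire paths of absolute returns also have the same law. Yet $R_k$ differs by exactly $\Lambda$, and the longest episode over a long horizon differs by a factor of at least $\Lambda$ (Theorem~\ref{thm:main}). Neither factor depends on $k$.

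\paragraph{The hidden factor decays quadratically (Section~\ref{sec:rate}).} Let $\Gamma_{k,j}$ be the supremum of the ratio of the values of $R_j$ in two markets with the same $k$-date laws. Then $\Gamma_{k,j}=\Lambda$ exactly when $j\ge k$. For $\Lambda\ge2$ and every $k$,
\[
\coth^2\Big(\frac{3k}{\sqrt\Lambda}\Big)\le\Gamma_{k,1}\le\coth^2\Big(\frac{k}{80\sqrt\Lambda}\Big).
\]
The same bounds hold for $\Gamma_{k,j}$ whenever $j\le\min(k,\sqrt\Lambda)$, with $k-j+1$ in place of $k$ (Theorem~\ref{thm:rate}). Thus $\Gamma_{k,1}$ is of order $\Lambda/k^2$ until $k$ reaches $\sqrt\Lambda$, and then tends to one exponentially.

\paragraph{Rolling windows are quadratically worse (Section~\ref{sec:turns}).} A lower bound of the same form holds when herd-followers and arbitrageurs simply take turns, on a schedule independent of the news (Proposition~\ref{prop:turns}). Statistics confined to consecutive dates need about $\Lambda$ periods to achieve what $\sqrt\Lambda$ freely placed dates achieve (Proposition~\ref{prop:window}).

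\paragraph{Techniques.} The proofs have three ingredients. (i) Under a parity rule, reversing one return in every $k+1$ reverses the feedback. (ii) A polynomial of degree $O(\sqrt N)$ in the stress indicators approximates the time to recovery, capped at $N$, with small \emph{relative} error on every path (Lemma~\ref{lem:poly}). (iii) The extrema of a rational Chebyshev function give two mixtures of regimes with equal moments and very different recovery times (Lemma~\ref{lem:moments}).

\subsection{Related work}\label{sec:related}

The model and the case $k=1$ are due to Aldridge~\cite{aldridge}; positive-feedback trading is studied in~\cite{dssw}, and variance ratios in~\cite{lo}. It is well known that a stationary process can hide structure from statistics of bounded order~\cite{bradley,riechers}, and parity is the standard device for doing so; pairs of stationary sign processes that agree on a finite context also appear in~\cite{dai}. Theorem~\ref{thm:main} adapts that device to real-valued returns with feedback and attains the extreme recovery times. The distinction between a typical episode and one inspected in progress is developed in~\cite{janssen}, and our stress indicators are semi-random sources of the kind introduced in~\cite{sv}.

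The closest antecedent of Theorem~\ref{thm:rate} is the approximate inclusion--exclusion theorem of Linial and Nisan~\cite{ln}: for $k=O(\sqrt n)$, the $k$-wise intersections of $n$ events determine the probability of their union up to a factor $\Theta(n/k^2)$. Our bound has the shape of theirs, with $\Lambda$ in place of $n$. The small-error regime is treated in~\cite{kls,bcwz}, and the duality with bounded indistinguishability in~\cite{bivw}. Recovery time is an infinite sum of probabilities of intersections, which those results control only additively, so using them directly loses logarithmic factors. Lemma~\ref{lem:poly} avoids this loss. It multiplies a polynomial version of the small-error search of~\cite{bcwz} by a weighted factor, suggested by the fact that quantum search finds a first marked position $\tau$ in $O(\sqrt\tau)$ expected queries (see~\cite{kothari}). Our lower bound uses the method of moment-matching priors~\cite{wuyang} and classical rational Chebyshev functions~\cite{be}. We prove all the approximation results that we use.

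\paragraph{Organization.} Section~\ref{sec:model} sets up the model. Section~\ref{sec:blind} extends the separation to every order, Section~\ref{sec:rate} proves the matching bounds, and Section~\ref{sec:turns} treats schedules and windows. Section~\ref{sec:reg} draws the consequences for supervision.

\section{A feedback model with shifting populations}\label{sec:model}

\paragraph{Order flow.} For $t\in\Z$, let $r_t$ be the pool's log return and $D_t=\sgn(r_t)$, with $\sgn(0)=1$. As in~\cite{aldridge}, a mass $h_t$ of herd-followers trades in direction $D_{t-1}$, a mass $\alpha_t$ of arbitrageurs trades against it, and impact is linear with slope $\lambda$. We hold the turnover $h_t+\alpha_t$ constant and let the split vary. With $\beta=\lambda(h_t+\alpha_t)>0$ and $\beta_t=\lambda(h_t-\alpha_t)$,
\begin{equation}\label{eq:model}
r_t=\beta_tD_{t-1}+\eta_t,\qquad|\beta_t|\le\beta .
\end{equation}

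\begin{assumption}\label{ass}
The sequence $(r_t,\beta_t)$ is stationary and ergodic. Each $\eta_t$ is independent of $\mathcal F_{t-1}=\sigma(r_u,\beta_{u+1}:u\le t-1)$ and has distribution function $G_s=G(\cdot/s)$, where $G$ is continuous and strictly increasing, and $G(-x)=1-G(x)$.
\end{assumption}

A \emph{market} is a process satisfying~\eqref{eq:model} and Assumption~\ref{ass}. We fix $G$, $s$, $\lambda$, $\beta$, and a threshold $c\ge0$ throughout, so all markets have the same turnover. Constants in $\Theta(\cdot)$ are absolute.

\begin{definition}[Recovery]
Let $S_t=\mathbf 1[r_t<-c]$, $p_n=\Prob(S_1=\dots=S_n=1)$, and $\tau=\min\{t\ge1:S_t=0\}$. For $j\ge1$, the \emph{recovery time at age $j$} is
\[
R_j=\E[\tau\mid\mathcal A_j]=\frac1{p_j}\sum_{n\ge j}p_n,\qquad\mathcal A_j=\{S_{1-j}=\dots=S_0=1\}.
\]
The \emph{episode length} $L$ has the law of $\tau$ given $S_{-1}=0$ and $S_0=1$.
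\end{definition}

Stationarity gives $\Prob(L\ge n)=(p_n-p_{n+1})/(p_1-p_2)$. Hence $\E[L]=p_1/(p_1-p_2)$ depends only on the two-period law, while $R_1=\E[L(L+1)]/(2\E[L])$.

\begin{definition}[Equivalence of order $k$]
Two markets are \emph{$k$-equivalent} if $(r_{t_1},\dots,r_{t_k})$ has the same law in both for all dates $t_1,\dots,t_k$. The \emph{hidden factor} $\Gamma_{k,j}$ is the supremum of $R_j/R_j'$ over pairs of $k$-equivalent markets.
\end{definition}

\paragraph{The range of persistence.} Put
\[
a=G\big(\tfrac{\beta-c}{s}\big),\qquad b=G\big(\tfrac{-\beta-c}{s}\big),\qquad\text{so that}\qquad\Lambda=\frac{1-b}{1-a}>1 .
\]
We also write $\pi_{+1}=a$ and $\pi_{-1}=b$. Since $c\ge0$, we have $0<b<\frac12$ and $b\le\min(a,1-a)$. Therefore $b(1-b)\le a(1-a)$, and
\begin{equation}\label{eq:ab}
\frac ba\le\frac1\Lambda,\qquad\frac1{2\Lambda}\le1-a\le\frac1\Lambda .
\end{equation}

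\begin{lemma}[Bounds valid in every market]\label{lem:range}
For all $j,N\ge1$,
\[
\frac1{1-b}\le R_j\le\frac1{1-a},\qquad(1-a^N)R_j\le\E[\tau\wedge N\mid\mathcal A_j]\le R_j .
\]
\end{lemma}

\begin{proof}
We have $\Prob(S_t=1\mid\mathcal F_{t-1})=G_s(-c-\beta_tD_{t-1})\in[b,a]$, so $bp_n\le p_{n+1}\le ap_n$. Summing geometric series gives the first claim. For the second, $R_j-\E[\tau\wedge N\mid\mathcal A_j]=\sum_{n\ge j}p_{n+N}/p_j$ lies in $[0,a^NR_j]$.
\end{proof}

\section{No fixed order can see feedback}\label{sec:blind}

For a memory $m\ge1$, define the signal $\Pi_{t-1}=-\prod_{i=1}^m(-D_{t-i})$. It equals $-1$ when the last $m$ periods contain an even number of rises, and in particular after $m$ falls. Given a sequence of signs $H_t$, consider
\begin{equation}\label{eq:parity}
r_t=\beta H_t\Pi_{t-1}+\eta_t .
\end{equation}
This is~\eqref{eq:model} with $\beta_t=\beta H_t\prod_{i=2}^m(-D_{t-i})$. For $m=1$, the signal is $D_{t-1}$.

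\begin{lemma}[Signs and magnitudes]\label{lem:signs}
Let $H$ be stationary, ergodic, and independent of the i.i.d.\ news. Then~\eqref{eq:parity} almost surely has a unique solution, and this solution is a market. The law of $(H,r)$ can be generated as follows. Let the $Z_t$ be i.i.d.\ copies of $\beta+\eta_0$, independent of $H$. Given $(H,Z)$, choose $D$ uniformly among the $2^m$ sign sequences satisfying
\begin{equation}\label{eq:constraint}
\prod_{i=0}^m(-D_{t-i})=H_t\sgn(Z_t)\qquad(t\in\Z),
\end{equation}
and set $r_t=D_t|Z_t|$. Any $m$ consecutive signs are then uniform and independent of $(H,Z)$.
\end{lemma}

\begin{proof}
If $\eta_t>\beta$, then $D_t=1$ whatever the past. A stretch of $m$ such periods therefore determines the solution from then on, and such stretches almost surely occur arbitrarily far in the past. So there is exactly one solution, and $r_t$ is a fixed function of $(H_u,\eta_u)_{u\le t}$. An ergodic sequence and an independent i.i.d.\ sequence are jointly ergodic, so Assumption~\ref{ass} holds.

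Now consider the stated construction. Any $m$ consecutive signs extend uniquely, in both directions, to a solution of~\eqref{eq:constraint}. This proves the count $2^m$ and the last claim. The left side of~\eqref{eq:constraint} equals $D_t\Pi_{t-1}$, so $r_t=H_t\Pi_{t-1}Z_t$. Thus~\eqref{eq:parity} holds with $\eta_t=H_t\Pi_{t-1}(Z_t-\beta)$. The symmetric variable $Z_t-\beta$ is independent of the $\sigma$-field generated by $H$, $(Z_u)_{u<t}$, and $D_{t-m},\dots,D_{t-1}$. That $\sigma$-field determines $H_t\Pi_{t-1}$ and all earlier $\eta_u$. Hence the $\eta_t$ are i.i.d.\ with law $G_s$ and independent of $H$, and uniqueness identifies the law of $(H,r)$.
\end{proof}

\begin{theorem}[Equivalence at every order, undiminished separation]\label{thm:main}
Fix $k\ge1$. For $\sigma=\pm1$, let $\mathsf M_\sigma$ be the market~\eqref{eq:parity} with $m=k$ and $H_t\equiv\sigma$.
\begin{enumerate}[label=(\roman*)]
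\item For each residue class $C$ modulo $k+1$, the two markets can be coupled so that their absolute returns agree at all dates and their returns agree at all dates outside $C$. In particular, they are $k$-equivalent. In both, any $k$ consecutive returns are i.i.d.\ with law $\frac12G_s(\cdot-\beta)+\frac12G_s(\cdot+\beta)$.
\item In $\mathsf M_\sigma$, for every $j\ge k$, we have $\Prob(L>j\mid L\ge j)=\pi_\sigma$ and $R_j=1/(1-\pi_\sigma)$. Hence
\[
\frac{R_j(\mathsf M_{+1})}{R_j(\mathsf M_{-1})}=\Lambda ,
\]
and no pair of markets has a larger ratio.
\item If $L_T^*$ is the longest run of stress in periods $1,\dots,T$, then $L^*_T/\log T\to1/\log(1/\pi_\sigma)$ in probability. The ratio of the two limits is $\log b/\log a\ge\Lambda$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Use the same $Z$ for both markets in Lemma~\ref{lem:signs}. Every block of $k+1$ consecutive dates meets $C$ exactly once. Reversing $D_t$ for all $t\in C$ is therefore a bijection from the solutions of~\eqref{eq:constraint} with $H\equiv1$ to those with $H\equiv-1$. This gives the coupling. Any $k$ dates miss one of the $k+1$ classes, so the markets are $k$-equivalent. Finally, $k$ consecutive signs are uniform and independent of the i.i.d.\ magnitudes $|Z_t|$, and $|Z_t|$ times an independent fair sign has the stated law.

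(ii) After $k$ stressed periods, $\Pi_{t-1}=-1$. Given $\mathcal F_{t-1}$, period $t$ is then stressed with probability $G_s(\sigma\beta-c)=\pi_\sigma$. So $p_{n+1}=\pi_\sigma p_n$ for $n\ge k$, which gives both formulas. Lemma~\ref{lem:range} shows that the ratio is maximal.

(iii) Let $n\ge k$. Given the past, a block of $n$ periods is entirely stressed with probability between $b^k\pi_\sigma^{n-k}$ and $\pi_\sigma^{n-k}$. A union bound, and a division into disjoint blocks, give
\[
\Prob(L_T^*\ge n)\le T\pi_\sigma^{n-k},\qquad\Prob(L_T^*<n)\le\exp\big(-\lfloor T/n\rfloor\,b^k\pi_\sigma^{n-k}\big).
\]
For $n=\lceil(1\pm\varepsilon)\log T/\log(1/\pi_\sigma)\rceil$, the first bound tends to zero with the plus sign and the second with the minus sign. The last inequality holds because $-\log x/(1-x)$ decreases on $(0,1)$.
\end{proof}

For $k=1$ these are the two markets of~\cite{aldridge}. With Gaussian news, $c=0$, and $\beta=s$, the recovery times in (ii) are about $6.3$ and $1.19$, and the ratio in (iii) is about $10.7$, for every $k$.

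\begin{corollary}[Rules of bounded order cannot separate feedback]\label{cor:blind}
For $k\ge2$, the markets $\mathsf M_{\pm1}$ have the same autocorrelations and sign-agreement probabilities at all lags, the same variance ratios at all horizons, and the same joint cumulants up to order $k$, whenever these exist. They also have the same value-at-risk and drawdown distributions over horizons up to $k$, and agree on every functional of the law of $(|r_t|)_{t\in\Z}$.
\end{corollary}

\begin{proof}
Each quantity is determined by the $k$-date laws or by the law of $(|r_t|)$. Apply Theorem~\ref{thm:main}(i).
\end{proof}

One more date removes the obstruction for this pair. The standard likelihood-ratio argument gives the exact cost.

\begin{proposition}[Exact detection at order $k+1$]\label{prop:detect}
Let $G=\Phi$. Given $r_{1-k},\dots,r_n$, the smallest worst-case error of a test between $\mathsf M_{+1}$ and $\mathsf M_{-1}$ is $\Phi(-\sqrt n\,\beta/s)$. It is attained by the sign of $\sum_{t=1}^n\Pi_{t-1}r_t$.
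\end{proposition}

\begin{proof}
The first $k$ returns have the same law in both markets, so the log-likelihood ratio is $2\beta s^{-2}\sum_{t=1}^n\Pi_{t-1}r_t$. Its sign minimizes the sum of the two errors. The variables $\Pi_{t-1}r_t=\sigma Z_t$ are i.i.d.\ $N(\sigma\beta,s^2)$, so both errors equal $\Phi(-\sqrt n\,\beta/s)$.
\end{proof}

Error $\delta$ thus requires $n\sim2(s/\beta)^2\log(1/\delta)$ as $\delta\to0$. For $k=1$ and $\beta\le s$, Theorem~4.5 of~\cite{aldridge} placed this constant between $\frac12$ and $9$.

\section{What statistics of order $k$ can see}\label{sec:rate}

In Theorem~\ref{thm:main}, $p_k=((a+b)/2)^k\le2^{-k}$, so episodes of age $k$ are rare when $k$ is large. One might therefore hope that the factor hidden in $R_1$ falls geometrically from the start. We show that it falls only quadratically. The first lemma constructs a statistic that achieves this rate.

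\begin{lemma}[A low-degree estimate of recovery]\label{lem:poly}
For all integers $N,g\ge1$, there is a polynomial $Q$ in $S_1,\dots,S_{N-1}$ of degree less than $14\sqrt{Ng}$ such that, on every path,
\[
\tau\wedge N\le Q\le(1+e^{-g})(\tau\wedge N).
\]
\end{lemma}

\begin{proof}
For $n\ge1$, let $K_n(y)=(1-T_n(1-2y))/(2n^2y)$, where $T_n$ is the Chebyshev polynomial. This is a polynomial of degree $n-1$, and $K_n(\sin^2\phi)=\sin^2(n\phi)/(n\sin\phi)^2$ is the normalized Fej\'er kernel. Hence
\[
K_n(0)=1,\qquad0\le K_n(y)\le\min\Big(1,\frac1{n^2y}\Big)\quad(0<y\le1),
\]
and $K_n(\sin^2(\pi/n))=0$ for $n\ge2$.

\emph{A factor with small error.} Put $n_0=\lceil\sqrt{eN/g}\,\rceil$ and $n_i=\lceil\pi\sqrt{N/i}\,\rceil\ge4$ for $1\le i\le N$. Define
\[
B(z)=K_{n_0}(z/N)^g\prod_{i=1}^{g\wedge N}K_{n_i}\Big(\frac zi\sin^2\frac\pi{n_i}\Big).
\]
For $0\le z\le N$, all arguments lie in $[0,1]$, because $\sin^2(\pi/n_i)\le i/N$. So all factors lie in $[0,1]$, and $B(0)=1$. Let $z\in\{1,\dots,N\}$. If $z\le g$, the factor $i=z$ vanishes. If $z>g$, then $K_{n_0}(z/N)\le g/(ez)\le1/e$. In both cases $0\le B(z)\le e^{-g}$. Moreover,
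\[
\deg B\le\sqrt{eNg}+\pi\sqrt N\sum_{i\le g}i^{-1/2}\le(\sqrt e+2\pi)\sqrt{Ng}<8\sqrt{Ng}.
\]

\emph{A factor that is small after early recovery.} Write $x_t=1-S_t$. For $1\le n\le N$, let
\[
y_n=\sum_{t=1}^{n-1}\frac{x_t}{2\sqrt{nt}}\in[0,1],\qquad Q_n=B\Big(\sum_{t=1}^{n-1}x_t\Big)\,K_{\lceil\sqrt{2n}\,\rceil}(y_n)^4 .
\]
Then $\deg Q_n<8\sqrt{Ng}+4\sqrt{2N}<14\sqrt{Ng}$. If $\tau\ge n$, both sums vanish and $Q_n=1$. If $\tau<n$, then $x_\tau=1$ and $y_n\ge1/(2\sqrt{n\tau})$. The kernel is then at most $1/(2ny_n)\le\sqrt{\tau/n}$, so $0\le Q_n\le e^{-g}(\tau/n)^2$.

Set $Q=\sum_{n=1}^NQ_n$. If $\tau\ge N$, then $Q=N$. Otherwise $0\le Q-\tau\le e^{-g}\tau^2\sum_{n>\tau}n^{-2}\le e^{-g}\tau$.
\end{proof}

The next two lemmas supply markets on which no statistic does essentially better.

\begin{lemma}[Equal moments, unequal durations]\label{lem:moments}
Let $0<u<v<1$, let $0\le j\le k$ be integers, and put $d=k-j+1$. Define $\theta,\theta'>0$ by
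\[
\tanh^2\theta=\frac{1-v}{1-u},\qquad\tanh^2\theta'=\frac uv\cdot\frac{1-v}{1-u}.
\]
There are finitely supported probability laws $\mu,\nu$ on $[u,v]$, with equal moments up to order $k$, such that
\[
\int\frac{p^j}{1-p}\,d\mu(p)=\coth^2(d\theta+j\theta')\int\frac{p^j}{1-p}\,d\nu(p).
\]
\end{lemma}

\begin{proof}
The functions
\[
X(p)=\frac{2p-u-v}{v-u},\qquad Y(p)=\frac{u+v-2uv/p}{v-u}
\]
both increase from $-1$ to $1$ on $[u,v]$. Direct calculation gives $p^2(Y^2-1)=uv(X^2-1)$, $X(1)=\cosh2\theta$, and $Y(1)=\cosh2\theta'$. With $w^2=X^2-1$, define
\[
P(p)=\tfrac12\Big[(X+w)^d\big(pY+\sqrt{uv}\,w\big)^j+(X-w)^d\big(pY-\sqrt{uv}\,w\big)^j\Big].
\]
Odd powers of $w$ cancel, and $X$ and $pY$ are affine in $p$. So $P$ is a polynomial of degree at most $d+j=k+1$. At $p=1$ it takes the value $V=\cosh(2d\theta+2j\theta')$.

On $[u,v]$, write $X=\cos\phi$ and $Y=\cos\psi$ with $\phi,\psi\in[0,\pi]$. Then $P(p)=p^j\cos(d\phi+j\psi)$. As $p$ falls from $v$ to $u$, the angle $d\phi+j\psi$ rises continuously from $0$ to $(k+1)\pi$. Hence there are points $z_0>\dots>z_{k+1}$ in $[u,v]$ with $P(z_i)=(-1)^iz_i^j$.

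Let $\omega_i=\prod_{l\ne i}|z_i-z_l|^{-1}$. A divided difference of order $k+1$ annihilates polynomials of degree at most $k$, so
\begin{equation}\label{eq:divided}
\sum_{i=0}^{k+1}(-1)^i\omega_if(z_i)=0\qquad(\deg f\le k).
\end{equation}
Taking $f=1$ shows that the even and odd weights have the same total. Normalize the even weights to a law $\mu$ and the odd weights to a law $\nu$. By~\eqref{eq:divided}, their moments agree up to order $k$. The function $f(p)=(Vp^j-P(p))/(1-p)$ is a polynomial of degree at most $k$, since its numerator vanishes at $1$. For this $f$, equation~\eqref{eq:divided} reads
\[
(V-1)\int\frac{p^j}{1-p}\,d\mu=(V+1)\int\frac{p^j}{1-p}\,d\nu .
\]
Finally, $(V+1)/(V-1)=\coth^2(d\theta+j\theta')$.
\end{proof}

\begin{lemma}[Slow regimes]\label{lem:regimes}
Let $\mu$ be a finitely supported law on $[0,1]$ and let $0<\gamma<1$. Let $(\zeta_t)$ be the stationary chain that in each period is redrawn from $\mu$ with probability $\gamma$, and is otherwise unchanged. Given $\zeta$, let the $W_t$ be independent signs with $\Prob(W_t=-1\mid\zeta)=\zeta_t$. Then $W$ is stationary and ergodic, and for fixed $\gamma$ its law at any $k$ dates depends only on the first $k$ moments of $\mu$. As $\gamma\to0$, its finite-dimensional laws converge to those obtained by drawing a single $x\sim\mu$ and setting $\zeta_t\equiv x$.
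\end{lemma}

\begin{proof}
The chain is irreducible on the support of $\mu$, and $W$ is a function of it and of independent i.i.d.\ uniform variables. This gives ergodicity. The law of the redraw times does not involve $\mu$. Given these times, the probability of a sign pattern at $k$ dates is a product over regimes of integrals $\int x^i(1-x)^l\,d\mu$ with $i+l\le k$. Lastly, the probability of a redraw within $n$ given periods is at most $n\gamma$.
\end{proof}

\begin{theorem}[The factor hidden from order $k$]\label{thm:rate}
Let $j,k\ge1$ and $d=k-j+1$.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Complete blindness.} If $j\ge k$, then $\Gamma_{k,j}=\Lambda$. If $j<k$, then $\Gamma_{k,j}\le\Lambda/(1+a-b)<\Lambda$.
\item \textbf{Upper bound.} If $j\le k$, then
\[
\Gamma_{k,j}\le\coth^2\Big(\frac d{80\sqrt\Lambda}\Big).
\]
\item \textbf{Lower bound.} If $j\le k$, then
\[
\Gamma_{k,j}\ge\coth^2\big(d\artanh\Lambda^{-1/2}+j\artanh\Lambda^{-1}\big).
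\]
If also $\Lambda\ge2$ and $j\le d\sqrt\Lambda$, the right side is at least $\coth^2(3d/\sqrt\Lambda)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The first claim is Theorem~\ref{thm:main}(i)--(ii). If $j<k$, two $k$-equivalent markets share the number $q=p_{j+1}/p_j\le a$. Since $R_j=1+qR_{j+1}$, Lemma~\ref{lem:range} gives
\[
\frac{R_j}{R_j'}\le\frac{1+q/(1-a)}{1+q/(1-b)}.
\]
The right side increases in $q$ and equals $\Lambda/(1+a-b)$ at $q=a$.

(ii) Suppose $14\sqrt{Ng}\le d$, and take $Q$ from Lemma~\ref{lem:poly}. Then $S_{1-j}\cdots S_0\,Q$ has degree at most $j+d-1=k$. So $\E[Q\mid\mathcal A_j]$ is the same in two $k$-equivalent markets. Lemmas~\ref{lem:range} and~\ref{lem:poly} give
\begin{equation}\label{eq:sandwich}
(1-a^N)R_j\le\E[Q\mid\mathcal A_j]\le(1+e^{-g})R_j' .
\end{equation}
Put $\ell=1/(1-a)$ and $y=d/(14\sqrt\ell)$. Since $a^N\le e^{-N/\ell}$, we have shown that
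\[
\Gamma_{k,j}\le\frac{1+e^{-g}}{1-e^{-N/\ell}}\qquad\text{whenever }Ng\le y^2\ell .
\]
There are three cases.
\begin{itemize}[leftmargin=1.2em]
\item If $y\ge1$, take $g=\lfloor y\rfloor\ge y/2$ and $N=\lfloor y\ell\rfloor\ge y\ell/2$. Then $\Gamma_{k,j}\le\coth(y/4)$.
\item If $y<1\le y^2\ell$, take $g=1$ and $N=\lfloor y^2\ell\rfloor\ge y^2\ell/2$. Then $\Gamma_{k,j}\le2/(1-e^{-y^2/2})\le8/y^2$.
\item If $y^2\ell<1$, then $\Gamma_{k,j}\le\Lambda\le\ell<1/y^2$.
\end{itemize}
Since $\coth x\ge\max(1,1/x)$, each case gives $\Gamma_{k,j}\le\coth^2(y/4)$. By~\eqref{eq:ab}, $\ell\le2\Lambda$, so $y/4\ge d/(56\sqrt{2\Lambda})\ge d/(80\sqrt\Lambda)$.

(iii) Apply Lemma~\ref{lem:moments} on $[b,a]$ to obtain $\mu$ and $\nu$. Here $\tanh\theta=\Lambda^{-1/2}$, and $\tanh\theta'\le\Lambda^{-1}$ by~\eqref{eq:ab}. Carry both laws to $[0,1]$ by the affine map $x=(p-b)/(a-b)$, which preserves the equality of moments. For each law, take $W$ from Lemma~\ref{lem:regimes}, independent of the news, and set
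\[
r_t=\beta W_t+\eta_t .
\]
This is a market with $\beta_t=\beta W_tD_{t-1}$. By Lemma~\ref{lem:regimes}, the two markets are $k$-equivalent for every $\gamma$.

In a fixed regime $x$, periods are stressed independently with probability $ax+b(1-x)=p$. So in the first market $p_n\to\int p^n\,d\mu$ as $\gamma\to0$. Since $p_n\le a^n$, dominated convergence gives
\[
R_j\longrightarrow\int\frac{p^j}{1-p}\,d\mu\Big/\int p^j\,d\mu ,
\]
and likewise for $\nu$. The two denominators agree because $j\le k$. Hence $R_j/R_j'\to\coth^2(d\theta+j\theta')$, which proves the bound. For the last claim, $\artanh x\le\frac32x$ on $[0,2^{-1/2}]$, so the argument of $\coth^2$ is at most $\frac32(d/\sqrt\Lambda+j/\Lambda)\le3d/\sqrt\Lambda$.
\end{proof}

For Gaussian news with $c=0$ and $\beta=3s$, we have $\Lambda\approx740$. By part~(iii), two markets can then agree in law at any four dates, and so on all joint moments up to order four, while $R_1$ differs by a factor above $45$.

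\begin{corollary}[The order a regulator needs]\label{cor:order}
Let $\Lambda\ge2$. Then $\Gamma_{k,1}=\Theta(1+\Lambda/k^2)$. For $0<\delta\le1$, the least $k$ with $\Gamma_{k,1}\le1+\delta$ is $\Theta(\sqrt\Lambda\log(2/\delta))$.
\end{corollary}

\begin{proof}
For $j=1$ we have $d=k$, and the condition $j\le d\sqrt\Lambda$ always holds. The first claim follows from $\max(1,x^{-2})\le\coth^2x\le1+x^{-2}$. For the second, $\coth^2x\le1+\delta$ if and only if $x\ge\arsinh(\delta^{-1/2})$, and $\arsinh(\delta^{-1/2})=\Theta(\log(2/\delta))$.
\end{proof}

\section{Herds and arbitrageurs taking turns}\label{sec:turns}

In the constructions so far, which population dominates depends on past returns. This is not essential. Call a market \emph{scheduled} if $\beta_t=\beta H_t$ for a stationary ergodic sequence of signs $H$ that is independent of the news. This is Lemma~\ref{lem:signs} with $m=1$. By that lemma, every scheduled market has the same one-period law and the same law of $(|r_t|)$ as the two markets of~\cite{aldridge}, and $r_0$ is independent of $H$. Given $H$ and the past, stress at $t-1$ continues at $t$ with probability $\pi_{H_t}$. Therefore
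\begin{equation}\label{eq:schedule}
R_1=\sum_{n\ge0}\E\prod_{t=1}^n\pi_{H_t}.
\end{equation}

\begin{proposition}[Taking turns is enough]\label{prop:turns}
The supremum of $R_1/R_1'$ over pairs of $k$-equivalent scheduled markets is at least $\coth^2\big((k+2)\artanh\Lambda^{-1/2}\big)$.
\end{proposition}

\begin{proof}
Take $W$ as in Lemma~\ref{lem:regimes} and put $H_t=W_tW_{t-1}$. Multiplication by $W$ maps the solutions of~\eqref{eq:constraint} for the constant schedule $1$ onto those for $H$. So the returns have the law of $(W_tr_t^+)$, where $r^+$ is a pure herd market independent of $W$. Two regime laws with equal moments up to order $k$ therefore give $k$-equivalent markets.

Fix the regime at $x$, and let $A_\pm$ be the sum~\eqref{eq:schedule} conditioned on $W_0=\pm1$. Conditioning on $W_1$ gives
\[
A_+=1+a(1-x)A_++bxA_-,\qquad A_-=1+b(1-x)A_++axA_- .
\]
Put $z=x(1-x)$ and $p=a-(a^2-b^2)z$. Solving the system, the unconditional sum is
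\begin{equation}\label{eq:frozen}
(1-x)A_++xA_-=\frac{1-2(a-b)z}{1-a+(a^2-b^2)z}=\Big(1+\frac{2(1-a)}{a+b}\Big)\frac1{1-p}-\frac2{a+b}.
\end{equation}
Here $p$ ranges over $[u,a]$, with $u=a-(a^2-b^2)/4>0$.

Apply Lemma~\ref{lem:moments} on $[u,a]$ with $j=0$ and order $\lfloor k/2\rfloor$. Turn each resulting law of $p$ into a law of $x=\frac12\pm\sqrt{1/4-z}$, using a fair sign. The odd moments of $x-\frac12$ vanish and $(x-\frac12)^2$ is affine in $p$, so the two laws of $x$ have equal moments up to order $k$.

As $\gamma\to0$, $R_1$ tends to the average of~\eqref{eq:frozen}, since the $n$th term of~\eqref{eq:schedule} is at most $a^n$. Subtracting the same positive constant from both terms of a ratio above one increases the ratio, as long as both terms stay positive. So the limiting ratio is at least $\coth^2((\lfloor k/2\rfloor+1)\theta)$, where
\[
\coth^2\theta=\frac{1-u}{1-a}=1+\frac{(\Lambda-1)(a+b)}4\ge\frac{(\Lambda+1)^2}{4\Lambda}=\coth^2\big(2\artanh\Lambda^{-1/2}\big).
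\]
The inequality uses $a\ge1-1/\Lambda$. Thus $\theta\le2\artanh\Lambda^{-1/2}$, and the claim follows.
\end{proof}

Many monitoring rules use only a rolling window. Let $\Gamma_k^{\mathrm{win}}$ be the supremum of $R_1/R_1'$ over pairs of markets with the same law of $(r_1,\dots,r_k)$.

\begin{proposition}[Windows need quadratically more dates]\label{prop:window}
If $\Lambda\ge2$, then
\[
\frac1{16}\cdot\frac{a^{2k}}{1-a^{2k}}\le\Gamma_k^{\mathrm{win}}-1\le\frac{a^k}{1-a^k}.
\]
Hence, for $0<\delta\le1$, the least $k$ with $\Gamma_k^{\mathrm{win}}\le1+\delta$ is $\Theta(\Lambda\log(2/\delta))$.
\end{proposition}

\begin{proof}
\emph{Upper bound.} The window law determines $\E[\tau\wedge k\mid\mathcal A_1]$. Apply Lemma~\ref{lem:range} with $N=k$.

\emph{Lower bound.} Mark every $k$th period, with a uniform random offset, and set $H_t=1$ at unmarked periods. Along the marked periods, let $H$ follow an independent stationary two-state chain that changes sign with probability $\gamma\in(0,1)$. This schedule is stationary and ergodic, since it is a factor of a tower of height $k$ over an ergodic chain. A window of length $k$ contains one mark, carrying a fair sign. So the law of $(H_1,\dots,H_k)$ does not depend on $\gamma$. By Lemma~\ref{lem:signs}, neither does the law of $(r_1,\dots,r_k)$.

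Let $\rho=b/a$, which is at most $\frac12$ by~\eqref{eq:ab}. Let $C_n$ and $C_n'$ count the odd-numbered and even-numbered marks in periods $1,\dots,n$. Both are at least $\lfloor n/(2k)\rfloor$. As $\gamma\to0$ the marked signs become constant, and as $\gamma\to1$ they alternate. By dominated convergence, the respective limits of~\eqref{eq:schedule} are
\[
R=\tfrac12\sum_{n\ge0}a^n\,\E\big[1+\rho^{C_n+C_n'}\big],\qquad R'=\tfrac12\sum_{n\ge0}a^n\,\E\big[\rho^{C_n}+\rho^{C_n'}\big].
\]
Therefore
\begin{align*}
R-R'&=\tfrac12\sum_{n\ge0}a^n\,\E\big[(1-\rho^{C_n})(1-\rho^{C_n'})\big]\ge\frac{a^{2k}}{8(1-a)},\\
R'&\le\sum_{n\ge0}a^n2^{-\lfloor n/(2k)\rfloor}\le\frac{2(1-a^{2k})}{1-a}.
\end{align*}
Dividing gives the lower bound. The last claim follows from the two bounds, because $\log(1/a)=\Theta(1/\Lambda)$ by~\eqref{eq:ab}.
\end{proof}

\section{Implications for regulation}\label{sec:reg}

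Autocorrelations identify feedback when the mix of traders is known to be constant~\cite{aldridge}. Without that knowledge, Corollary~\ref{cor:blind} shows that no rule of fixed order can certify that a long episode will end soon. Recovery from a typical stressed period can be certified by the explicit statistic in~\eqref{eq:sandwich}, and Corollary~\ref{cor:order} shows that its order is optimal up to a constant factor. That order can be large: for Gaussian news and $c=0$, we have $\sqrt\Lambda=\exp\big((\frac14+o(1))\beta^2/s^2\big)$ as $\beta/s\to\infty$. Where feedback may be strong, a supervisor should therefore record the durations of stress episodes directly. These are worst-case statements about what return laws determine. We do not claim that learning agents converge to the markets constructed here.

\section{Conclusion}\label{sec:conclusion}

The separation between equal return laws and unequal persistence holds at every finite order. It keeps its full size $\Lambda$ for episodes at least as old as the order $k$, and has size $\Theta(1+\Lambda/k^2)$ for a typical stressed period. Two questions remain open: the best constants in Theorem~\ref{thm:rate}, and the rate in the range $(k-j+1)\sqrt\Lambda<j<k$, where our two bounds hold but need not match.

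\end{document}
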